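# A Square-Root Law for Active Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable active logistic regression in its standard form, with an intercept and a Euclidean ball of parameters. Zhou, Price and Nguyen (2025) gave an algorithm that uses about $d^2m^{32}$ labels, where $m$ is the optimal label complexity of the instance. They also gave a parameter space on which active learning saves exponentially many labels.

We prove a lower bound, valid for every dataset, that rules out such savings on the ball. A polynomial-time *passive* learner reaches the same error, up to a constant factor, from $O(m^2\log m)$ labels, whatever the dimension and the norm bounds. The exponent 2 is optimal in two senses. No passive learner improves it, and no polynomial-time active learner improves it unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. The lower bound comes from a trimmed spectral dimension, which also characterizes passive logistic regression on every dataset.

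## 1 INTRODUCTION

An active learner chooses which points to label, while a passive learner receives labels of random points. The choice is worthless on some datasets and exponentially valuable on others. It is therefore natural to judge an algorithm against the best strategy for the dataset at hand. Zhou, Price and Nguyen (2025), henceforth ZPN, proved the first guarantee of this kind for logistic regression. We ask how far it can be improved in the usual norm-constrained model. The best dimension-free exponent attainable in polynomial time turns out to be 2, and random sampling attains it.

### 1.1 Problem Definition and Motivation

We use the model of ZPN. The learner knows a finite dataset $X\subseteq\mathbb R^d$, a distribution $\mathcal D$ on $X$, and a compact convex parameter space $\Theta$. Each $\theta\in\Theta$ gives a hypothesis $h_\theta(x)=\sigma(\theta^\top x)$, where $\sigma(z)=1/(1+e^{-z})$. Each query of a point $x\in X$ returns a fresh label, equal to 1 with probability $h^*(x)$, where $h^*=h_{\theta^*}$ is unknown. The error of an output $\hat h$ is $\|\hat h-h^*\|_{\mathcal D}$, the distance in $L_2(\mathcal D)$.

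**Definition 1.1 (Optimal Label Complexity).** Let $m^*(\varepsilon)$ be the least number of queries with which some learner has error at most $\varepsilon$ with probability $1-\delta$, for every $\theta^*\in\Theta$. Let $n^*(\varepsilon)$ be the same quantity for *passive* learners, whose queries are drawn independently from $\mathcal D$.

Any fixed $\delta\in[0.01,0.3]$ may be used. Our lower bounds allow improper learners and $\delta=0.3$. Our upper bounds use proper learners and $\delta=0.01$. We write $a\lesssim b$ for $a\le Cb$, where $C$ denotes a universal constant.

**Assumption 1.2 (Standard Model).**

1. The parameter space is $\Theta=\{\theta:\|\theta\|\le R_1\}$, with $R_1\ge1$.
2. Every $x\in X$ has first coordinate 1 and norm at most $R_2$.

Put $R=R_1R_2$. The algorithm of ZPN works for general convex $\Theta$. With $m=m^*(\varepsilon)$, it attains error $O(\varepsilon)$ from $O(d^2m^{32}\log^{44}(dRm/\varepsilon))$ labels. They conjecture that the dependence on $m$ is really quadratic or linear. They leave open whether one can remove $d$, avoid knowing $m$, or run in polynomial time.

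Their example of exponential savings confines a slope to $[1,2]$, so it violates Assumption 1.2. Under that assumption, the following example turns out to be extremal.

**Example 1.3.** Given $M,d,R\ge2$, put $k=\lfloor\min\{M,d-1,R\sqrt M\}\rfloor$ and $L=\min\{R/2,\sqrt k\}$. Let $\Theta$ be the unit ball, and let $e_0,\dots,e_{d-1}$ be the standard basis. The distribution $\mathcal D$ is uniform on the points $e_0+\sqrt{k/M}\,e_i$, $1\le i\le k$. The dataset also contains $e_0$ and the points $e_0+2^{-j}Le_i$ for $1\le i\le k$ and $0\le j\le\lceil\log_2L\rceil$. Set $\varepsilon=1/(4000\sqrt M)$.

An active learner can query the long vectors, and $O(M\log^2M)$ labels suffice even for error $\varepsilon/A$, for any constant $A$. A passive learner needs $\Omega(Mk)$ labels. Appendix C proves both claims.

### 1.2 Our Results

We prove three results under Assumption 1.2, for $0<\varepsilon\le0.1$.

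1\. On every dataset, every active learner needs nearly the square root of the number of labels used by one efficient passive learner.

**Theorem 1.4.** *Let $m=m^*(\varepsilon)$. Algorithm 2 is passive, is not given $m$, and runs in time polynomial in $|X|$, $d$, $1/\varepsilon$ and $\log R$. It has error $O(\varepsilon)$ with probability $0.99$, and the number $n$ of labels it uses satisfies*
$$n\lesssim m\cdot\min\{m,\ d,\ R\sqrt m\}\cdot\log m .$$

By Example 1.3, all three terms of the minimum are tight for passive learners, up to logarithms.

2\. Choosing the queries does not improve the exponent, if the choice must be made in polynomial time.

**Theorem 1.5.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix constants $A\ge1$ and $c>0$. No randomized active learner running in time polynomial in the input length and $1/\varepsilon$ achieves, on every instance satisfying Assumption 1.2, error $A\varepsilon$ with probability $0.7$ using at most*
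$$A\,m^*(\varepsilon)^{2-c}\log^A(dR|X|/\varepsilon)$$
*labels.*

3\. Theorem 1.4 rests on an explicit lower bound. Define the *trimmed dimension* $k(\alpha)$ as the least $k\ge1$ for which some $X_0\subseteq X$ has $\mathcal D(X\setminus X_0)\le\alpha$ and $\sum_{x\in X_0}\mathcal D(x)xx^\top$ has at most $k$ eigenvalues above $\alpha/R_1^2$.

**Theorem 1.6.** *For a universal constant $C$, with $k=k(C\varepsilon^2)$ and $k'=k(\varepsilon^2/C)$,*
$$m^*(\varepsilon)\gtrsim k+\frac{k^2}{R^2}+\frac1{\varepsilon^2},\qquad \frac{k}{\varepsilon^2}\lesssim n^*(\varepsilon)\lesssim\frac{k'}{\varepsilon^2}\log\frac1\varepsilon .$$

Thus active learning can at best replace the product of $k$ and $\varepsilon^{-2}$ by their sum.

## 2 RELATED WORK

We know of no earlier bound relating optimal active and efficient passive logistic regression on every dataset. The relevant work concerns (i) competitive active learning, (ii) limits of active learning, (iii) distribution-specific passive learning, and (iv) computational barriers.

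Dasgupta (2004) and Gonen et al. (2013) give competitive guarantees for noiseless classification. Price and Zhou (2023) treat finite agnostic classes $H$, and show that their $\log|H|$ overhead is NP-hard to improve. The closest work is ZPN. Under Assumption 1.2, Theorem 1.4 strengthens their label bound at the price of a larger constant in the error. Their theorem covers more parameter spaces.

Packing lower bounds for queries go back to Kulkarni et al. (1993), and ZPN also discuss them. Kääriäinen (2006) and Beygelzimer et al. (2009) derive lower bounds from estimating the bias of a coin. Section 3 is a direct combination of these two ideas. Mussmann and Liang (2018) relate the gain of uncertainty sampling in logistic regression to the limiting classification error.

Benedek and Itai (1991) characterize learning under a known distribution by covering numbers. Sharp results for logistic regression assume Gaussian or similarly regular designs (Hsu and Mazumdar, 2024; Chardon et al., 2024). The nearest relative of the trimmed dimension is the margin-adapted dimension of Sabato et al. (2013) for large-margin classification. Their lower bound requires independent sub-Gaussian features, and they show that the covariance alone cannot give one in general. Trimming lets us handle every distribution. Our reweighting step borrows from robust scatter estimation (Maronna, 1976), the transform of Forster (2002), and outlier removal (Dunagan and Vempala, 2004). It differs in acting only on the top of the spectrum.

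Blanc et al. (2025) derive tradeoffs between time and samples from NP-hardness, for specially built classes. Dughmi and Pour (2026) find another quadratic threshold, for learners using an empirical risk minimization oracle and competing with certifiable passive rates. Our reduction encodes label cover by linear equations in the manner of Arora et al. (1997). It also uses the minimax argument familiar from the hard-core lemma (Impagliazzo, 1995).

## 3 LOWER BOUND: FIRST ATTEMPT

All proofs are in the appendices. If computation is free, a square-root law follows from two short lemmas.

**Lemma 3.1.** *Under Assumption 1.2, $m^*(\varepsilon)\ge1/(40\varepsilon^2)$ for $\varepsilon\le0.1$.*

**Lemma 3.2.** *For every parameter space, $n^*(3\varepsilon)\lesssim(m^*(\varepsilon)+1)/\varepsilon^2$.*

The first holds because the class contains the constant functions near $1/2$. The second holds because a class learnable from $m$ binary labels has a net of size $O(2^m)$. Together they give $n^*(3\varepsilon)\lesssim m^*(\varepsilon)^2$. Two difficulties stand between this and Theorem 1.4.

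1. The net is exponentially large and has no visible structure. An efficient learner needs a subspace of dimension $O(m)$ in its place.
2. Principal components do not supply that subspace. A set of negligible mass can contribute arbitrarily many large eigenvalues without making learning harder. We must find such sets, and prove that any large eigenvalues surviving their removal force queries.

## 4 LOWER BOUND: REFINEMENT

In Sections 4 and 5 and their proofs, we multiply the data by $R_1$ and divide the parameters by $R_1$. Thus $\Theta$ is the unit ball and $\|x\|\le R$. We define one certificate that learning is easy and one that it is hard. We then show that every dataset has one of the two.

### 4.1 Trimming

**Definition 4.1.** An *$(\alpha,k)$-trimming* is a set $X_0\subseteq X$ and a subspace $V$ of dimension at most $k$ such that $\mathcal D(X\setminus X_0)\le\alpha$ and $\sum_{x\in X_0}\mathcal D(x)(v^\top x)^2\le\alpha$ for every unit vector $v\perp V$.

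By the Courant–Fischer theorem, $k(\alpha)$ is the least $k\ge1$ admitting such a trimming.

**Lemma 4.2.** *Given an $(\alpha,k)$-trimming with $\alpha\le1\le k$, draw $\lceil C(k/\alpha)\log(2/\alpha)\rceil$ passive samples. Let $\hat\theta$ maximize over $V\cap\Theta$, to within an additive 1, the log-likelihood of the samples lying in $X_0$. Then $h_{\hat\theta}$ has error at most $35\sqrt\alpha$ with probability $0.99$.*

### 4.2 Spread Priors

**Definition 4.3.** For a positive semidefinite matrix $W$, let $u_x=W^{1/2}x/\max\{1,\|W^{1/2}x\|\}$. We call $W$ *$(\alpha,k)$-spread* if
$$\operatorname{tr}W\le1,\qquad\|W\|\le\frac1k,\qquad\mathbb E_x\|u_x\|^2=\alpha,\qquad\mathbb E_x\,u_xu_x^\top\preceq\frac\alpha k\,\mathrm{Id}.$$

Think of $W$ as the covariance of a prior on $\theta$. The cap on the length of $u_x$ reflects the saturation of the sigmoid. The last two conditions say that the predictions have variance about $\alpha$, spread over at least $k$ directions.

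**Lemma 4.4.** *Let $\alpha=(4000\varepsilon)^2\le1$. If an $(\alpha,k)$-spread matrix exists, then $m^*(\varepsilon)\gtrsim k+k^2/R^2$ and $n^*(\varepsilon)\gtrsim k/\varepsilon^2$.*

### 4.3 Reweighting

Let $\varphi(\lambda)=\log\lambda-1+1/\lambda$ for $\lambda\ge1$, and $\varphi(\lambda)=0$ otherwise. Then $\varphi'(\lambda)=(\lambda-1)_+/\lambda^2$. Fix $\alpha\in(0,1]$ and an integer $k\ge1$, and put
$$\tau=\frac{\alpha}{4k},\qquad p=\frac{\tau}{|X|},\qquad X'=\{x:\mathcal D(x)\ge p\}.$$
For weights $w_x\in(0,1]$ on $X'$, define
$$S=\frac1{2\alpha}\sum_{x\in X'}\mathcal D(x)w_xxx^\top,\quad W=\frac{\tau}{2\alpha}\varphi'(S),\quad\ell_x=w_x\,x^\top Wx,\quad\kappa=\operatorname{tr}\big(S\varphi'(S)\big).$$
The number $\kappa=\sum_i(1-1/\lambda_i(S))_+$ is a soft count of the large eigenvalues. The score $\ell_x$ measures the contribution of $x$ to them.

> **Algorithm 1: Reweight$(\alpha,k)$**
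> 1. Set $w_x=1$ for all $x\in X'$.
> 2. While one of these moves is possible, make it and recompute the scores:
>    - if $\ell_x>2$, divide $w_x$ by $1+p/8$;
>    - if $\ell_x<1/2$ and $w_x<1$, multiply $w_x$ by $1+p/8$.
> 3. If $\kappa>8k$, return "spread".
> 4. Otherwise return $X_0=\{x\in X':w_x=1\}$ and the span $V$ of the eigenvectors of $S$ with eigenvalue above 2.

**Lemma 4.5 (Dichotomy).** *Algorithm 1 stops after $\mathrm{poly}(|X|,d,k,1/\alpha,\log R)$ moves. If it returns "spread", an $(\alpha,k)$-spread matrix exists. Otherwise it returns a $(5\alpha,16k)$-trimming.*

## 5 FINAL LABEL COMPLEXITY BOUND

We double $k$ until a trimming appears. The previous value of $k$ then certifies a lower bound for every active learner, which gives Theorem 1.4.

> **Algorithm 2: Trimmed Logistic Regression**
> 1. Set $\alpha=(4000\varepsilon)^2$. If $\alpha>1/5$, return the parameter $0$.
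> 2. Run Reweight$(\alpha,k)$ for $k=1,2,4,\dots$ until it returns a trimming.
> 3. Apply the passive learner of Lemma 4.2 to this $(5\alpha,16k)$-trimming.

### 5.1 Discussion

**Exponential Savings:** The example of ZPN has $N$ points, $\varepsilon=1/(20\sqrt N)$ and $m^*=O(\log N\log\log N)$. If its parameter space is enlarged to a centered ball, Lemma 3.1 raises $m^*$ to $\Omega(N)$. By Theorem 1.4, no other dataset restores the exponential gap.

**Constant in the Error:** We have not optimized the constant in Theorem 1.4, and it is much larger than that of ZPN. The inefficient learner of Section 3 has constant 3. Example 1.3 and Theorem 1.5 hold for every constant.

**Scope:** As in ZPN, the benchmark concerns probability estimates and the worst target in $\Theta$. We do not rule out larger savings for classification error or for particular targets.

## 6 RUNNING TIME

With unlimited time, a learner can compute the optimal strategy, so Theorem 1.5 needs a complexity assumption. Our instance has $t$ unknown numbers $y_1,\dots,y_t$, each costing $t$ labels to read directly. Each number also has $t$ families of auxiliary points. One family reveals it cheaply, but that family is hard to recognize. Since $\Theta$ is a whole ball, the cheap strategy must work for all parameters, including those that encode nothing.

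**Definition 6.1.** A *system of size $N$* is a list of $N$ linear forms $a(y,z)$ on $\mathbb R\times\mathbb R^N$, with integer coefficients of absolute value at most $N$.

- It is *loud* if, for every $(y,z)$, at least a tenth of its forms satisfy $|a(y,z)|\ge|y|$.
- It is *$t$-quiet* if there are $z^{(1)},\dots,z^{(t)}\in\{0,1\}^N$ such that each form is nonzero at $(1,z^{(r)})$ for at most one $r$.

Fix an integer $K\ge1$ and put $t=\lceil\log N\rceil^{2K}$. Throughout, $N$ is sufficiently large.

**Lemma 6.2.** *If polynomial-size circuits separate loud from $t$-quiet systems for all large $N$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

**The instance.** Take an array $(F_{i,b})_{i,b\in[t]}$ of systems of size $N$. Call it *valid* if every row contains a loud system. The parameter vector is
$$\theta=\Big(\theta_0,\ \theta_1,\ (y_i)_{i\in[t]},\ \big(z_{i,b}/(tN)\big)_{i,b\in[t]}\Big),\qquad z_{i,b}\in\mathbb R^N,$$
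and $R_1=2\sqrt t$. We specify each data point by its logit $\theta^\top x$.

- The *base point* has logit $\theta_0-\theta_1$.
- *Main point* $i$ has logit $\theta_0-\theta_1+y_i/\sqrt t$.
- A *probe* of $F_{i,b}$ has logit $\theta_0+s\,a(y_i,z_{i,b})+s'y_i$. There is one for each $a\in F_{i,b}$, each $s\in N^{-5}\mathbb Z\cap[-N^5,N^5]$, and each $s'\in\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2R_1\rceil\}$.

The distribution $\mathcal D$ is uniform on the main points. Assumption 1.2 holds, and $d$, $R$ and $|X|$ are polynomial in $N$.

**Lemma 6.3.** *For every constant $B$ and every valid array, $m^*(1/(B\sqrt t))=O(t\log N\log^2t)$.*

**Lemma 6.4.** *Suppose that for all large $N$, on every valid array, a polynomial-time learner has error at most $0.01/\sqrt t$ with probability $0.7$ using at most $t^2/10^4$ labels. Then polynomial-size circuits separate loud from $t$-quiet systems.*

Theorem 1.5 follows by taking $K$ large. In these instances $d$ is much larger than $m$, so the theorem is consistent with the bound $O(dm\log m)$ in Theorem 1.4.

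## 7 EXTENSIONS

Without the running-time requirement, neither the ball nor the intercept is essential. It suffices that $\Theta$ contain the origin and that some hypothesis differ appreciably from a fair coin.

**Proposition 7.1.** *Let $\Theta\ni0$ be compact and convex, with $|\theta^\top x|\le R$ on $\Theta\times X$, where $R\ge1$. Put $\Delta=\max_\theta\|h_\theta-\frac12\|_{\mathcal D}$. For $0<\varepsilon\le\Delta/4$,*
$$m^*(\varepsilon)\ge\frac{\Delta^2}{200\,\varepsilon^2\log^2(R/\Delta)},\qquad n^*(3\varepsilon)\lesssim m^*(\varepsilon)^2\,\frac{\log^2(R/\Delta)}{\Delta^2}.$$

This covers $\ell_1$ balls and boxes, for example.

## 8 CONCLUSION

In standard logistic regression, the guarantee of ZPN improves from $d^2m^{32}$ to $m^2\log m$, in polynomial time and without choosing any queries. No efficient algorithm has a smaller dimension-free exponent unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. We leave open whether efficient active learners can beat the other two bounds of Theorem 1.4, namely $dm$ and $Rm^{3/2}$.

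## A PROOFS FOR THE LABEL COMPLEXITY BOUNDS

Facts (F1)–(F7) are stated in Appendix D.

### A.1 Proof of Lemma 3.1

The constants $\sigma(0)$ and $\sigma(10\varepsilon)$ are hypotheses. By (F1) they are more than $2\varepsilon$ apart. By (F2) their divergence at every point is at most $12.5\varepsilon^2$. Apply (F3). ∎

### A.2 Proof of Lemma 3.2

Let $m=m^*(\varepsilon)$, and let $G$ be a maximal set of hypotheses at pairwise distance more than $2\varepsilon$. For fixed coins, the optimal learner has at most $2^m$ outputs. Each is within $\varepsilon$ of at most one member of $G$. Hence $0.7|G|\le2^m$.

By maximality, some $g\in G$ is within $2\varepsilon$ of $h^*$. For a passive sample $(x,Y)$ and any $g\in G$, the variable $(g(x)-Y)^2-(h^*(x)-Y)^2$ lies in $[-1,1]$. It has mean $\mu_g=\|g-h^*\|_{\mathcal D}^2$ and variance at most $4\mu_g$.

Take $C(m+1)/\varepsilon^2$ samples. By Bernstein's inequality, with probability $0.99$ the empirical mean is within $\mu_g/4+\varepsilon^2/2$ of $\mu_g$ for every $g\in G$. The least-squares choice $\hat g\in G$ then has $\frac34\mu_{\hat g}\le6\varepsilon^2$, so its error is below $3\varepsilon$. ∎

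### A.3 Proof of Lemma 4.2

We use the bracketing argument of Wong and Shen (1995). Let $(x_i,Y_i)_{i\le n}$ be the sample. Write $p_\theta(Y|x)$ for the label probabilities, $p^*=p_{\theta^*}$, and
$$\Lambda(\theta)=\sum_{i:x_i\in X_0}\log\frac{p_\theta(Y_i|x_i)}{p^*(Y_i|x_i)} .$$

**The maximizer has high likelihood.** Let $\theta'$ be the projection of $\theta^*$ onto $V$. By (F1), (F2) and Definition 4.1, the contribution of one sample to $\Lambda(\theta')$ has second moment at most $\alpha$ and mean at least $-\alpha/8$. By Chebyshev's inequality, except with probability $1/300$,
$$\Lambda(\hat\theta)\ge-n\alpha/8-\sqrt{300n\alpha}-1\ge-n\alpha .$$

**Cells.** Given at most $2n$ points, partition $V\cap\Theta$ according to the values $\lfloor h_\theta(x)/\alpha\rfloor$ at those points. These values are determined by membership in at most $2n/\alpha$ halfspaces of $V$. So there are at most $\Gamma=(2en/(\alpha k))^k$ cells. For large $C$ we have $\log(900\Gamma)\le n\alpha$.

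**Empirical error.** Condition on $x_1,\dots,x_n$ and form their cells. For a cell, let $\bar p(Y|x_i)$ be the supremum of $p_\theta(Y|x_i)$ over it. Then $\bar p(0|x_i)+\bar p(1|x_i)\le1+\alpha$. Using $2\sqrt{ab}=a+b-(\sqrt a-\sqrt b)^2$ gives
$$\mathbb E\sqrt{\frac{\bar p(Y_i|x_i)}{p^*(Y_i|x_i)}}\le1+\frac\alpha2-\frac{(\bar p(1|x_i)-h^*(x_i))^2}{8}.$$
Apply Markov's inequality to the product over $x_i\in X_0$, and take a union bound over cells. Except with probability $1/300$, every $\theta$ in every cell satisfies
$$\frac{\Lambda(\theta)}2\le\frac{n\alpha}2-\frac18\sum_{i:x_i\in X_0}(\bar p(1|x_i)-h^*(x_i))^2+\log(300\Gamma).$$
For the cell of $\hat\theta$, the sum is therefore at most $16n\alpha$. Hence $f=\mathbf 1_{X_0}(h_{\hat\theta}-h^*)$ has empirical norm $\|f\|_n\le4\sqrt\alpha+\alpha\le5\sqrt\alpha$.

**Population error.** On any $2n$ points, the cells give an $\alpha$-cover of size $\Gamma$ for the functions $\mathbf 1_{X_0}(h_\theta-h^*)$, $\theta\in V\cap\Theta$. Apply (F6) with $\eta=24\sqrt\alpha$. Except with probability $3\Gamma e^{-2n\alpha}\le1/300$, we get $\|f\|_{\mathcal D}\le34\sqrt\alpha$. Points outside $X_0$ add at most $\sqrt\alpha$. ∎

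### A.4 Proof of Lemma 4.4

For bounded $k$, both claims follow from Lemma 3.1. So assume $k$ exceeds a large constant.

Let $g$ be a standard Gaussian vector conditioned on $\|W^{1/2}g\|\le10$. This convex set has Gaussian measure at least $0.99$, so the density of $g$ is at most $1.02$ times the Gaussian density. Take $\theta^*=W^{1/2}g/10\in\Theta$.

Consider a learner whose success event $\mathcal E$ has probability at least $0.7$. Let $T$ be its transcript, including its coins. Define functions on $X$ by
$$f=h^*-\tfrac12,\qquad\hat f=\hat h-\tfrac12,\qquad Z(x)=g^\top u_x .$$

**The target correlates with $Z$.** The logit at $x$ is $Z(x)/10$ times a factor that is at least 1. Thus $f(x)Z(x)\ge0$ always. By (F1), $f(x)Z(x)\ge\|u_x\|^2/200$ whenever $|Z(x)|\ge\|u_x\|/2$. For each $x$, this event has probability at least $0.61-0.01$, so it occurs together with $\mathcal E$ with probability at least $0.3$. Therefore
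$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle f,Z\rangle_{\mathcal D}\big]\ge0.0015\,\alpha.\tag{1}$$

**Matching this correlation takes information.** We have $\mathbb E\|Z\|_{\mathcal D}^2\le1.02\alpha$. Also $\mathbb Ef(x)^2\le\min\{1,x^\top Wx\}=\|u_x\|^2$, so $\mathbb E\|f\|_{\mathcal D}^2\le\alpha$.

Let $b=\mathbb E_x[\hat f(x)u_x]$, and write $b=\|b\|v$ for a unit vector $v$ determined by $T$. Spreadness and Cauchy–Schwarz give $\|b\|\le\|\hat f\|_{\mathcal D}\sqrt{\alpha/k}$. On $\mathcal E$,
$$\langle f,Z\rangle_{\mathcal D}=\langle f-\hat f,Z\rangle_{\mathcal D}+b^\top g\le\varepsilon\|Z\|_{\mathcal D}+(\|f\|_{\mathcal D}+\varepsilon)\sqrt{\alpha/k}\,|v^\top g| .$$
Take expectations, apply Cauchy–Schwarz, and use $\varepsilon=\sqrt\alpha/4000$. With (1), this gives
$$0.0015\alpha\le0.0005\alpha+2\alpha\sqrt{\mathbb E(v^\top g)^2/k}.$$
Hence $\mathbb E(v^\top g)^2\ge k/(4\cdot10^6)$. For a fixed unit vector $v$, we have $\mathbb Ee^{(v^\top g)^2/4}\le1.02\sqrt2<e$. So (F4) yields
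$$I(g;T)\ge\tfrac14\mathbb E(v^\top g)^2-1\gtrsim k.\tag{2}$$

**Each label carries little information.** Given any history, the posterior density of $g$ is the Gaussian density times a log-concave function. By (F5), the posterior variance of the logit at $x$ is at most $x^\top Wx$.

The information in the next label is at most its expected divergence from any fixed label distribution. Choose the distribution given by the posterior mean logit, and apply (F2). The information is also at most $\log2$. Hence a label at $x$ contributes at most
$$\min\{1,x^\top Wx\}=\|u_x\|^2$$
to the chain rule for $I(g;T)$. For every query this is at most $\min\{1,R^2/k\}$. For a passive query its mean is $\alpha$. Both claims now follow from (2). ∎

### A.5 Proof of Lemma 4.5

**Termination.** The weights remain nonpositive integer powers of $1+p/8$. The potential
$$\Phi=\tau\operatorname{tr}\varphi(S)+\sum_{x\in X'}\mathcal D(x)\log(1/w_x)$$
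is therefore nonnegative. Initially it is at most $d\log(1+R^2/\alpha)$.

Suppose $w_x$ is multiplied by $1+\rho$, where $|\rho|\le1/2$. Then $S$ becomes $S+\rho bb^\top$, where $bb^\top=\mathcal D(x)w_xxx^\top/(2\alpha)\preceq S$. Put $\omega=b^\top(\mathrm{Id}+S)^{-1}b\in[0,1]$.

For $\lambda>1$ we have $\varphi''(\lambda)\le\lambda^{-2}\le4(1+\lambda)^{-2}$. So $\psi(\lambda)=\varphi(\lambda)+4\log(1+\lambda)$ is concave and continuously differentiable. Hence $\operatorname{tr}\psi$ is concave on positive semidefinite matrices, and lies below its tangent at $S$. Since $\log\det(\mathrm{Id}+S)$ changes by exactly $\log(1+\rho\omega)$, we obtain
$$\operatorname{tr}\varphi(S+\rho bb^\top)-\operatorname{tr}\varphi(S)\le\rho\,b^\top\varphi'(S)b+4\big(\rho\omega-\log(1+\rho\omega)\big).$$
Now $\tau b^\top\varphi'(S)b=\mathcal D(x)\ell_x$ and $4\tau\le1$. Also $r-\log(1+r)\le r^2$ for $|r|\le1/2$. So $\Phi$ changes by at most
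$$\mathcal D(x)\rho(\ell_x-1)+2\rho^2 .$$
The first move has $-p/8\le\rho\le-p/16$ and $\ell_x>2$. The second has $\rho=p/8$ and $\ell_x<1/2$. As $\mathcal D(x)\ge p$, either move lowers $\Phi$ by at least $p^2/32$. This bounds the number of moves.

At termination, $\ell_x\le2$ for all $x\in X'$, and $\ell_x\ge1/2$ whenever $w_x<1$. Moreover,
$$\sum_{x\in X'}\mathcal D(x)\ell_x=2\alpha\operatorname{tr}(WS)=\tau\kappa,\qquad\mathcal D(X\setminus X')\le\tau.\tag{3}$$

**Case 1: $\kappa\le8k$.** By (3), $\mathcal D(X\setminus X_0)\le\tau+2\tau\kappa\le5\alpha$. Each eigenvalue above 2 contributes at least $1/2$ to $\kappa$, so $\dim V\le16k$. For a unit vector $v\perp V$,
$$\sum_{x\in X_0}\mathcal D(x)(v^\top x)^2\le2\alpha\,v^\top Sv\le4\alpha .$$

**Case 2: $\kappa>8k$.** Put $q_x=x^\top Wx$. The termination conditions imply, for $x\in X'$,
$$\min\{1,q_x\}\ge\ell_x/2,\qquad1/\max\{1,q_x\}\le2w_x .$$
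By the second inequality, the vectors $u_x$ associated with $W$ satisfy
$$\mathbb E_x\,u_xu_x^\top\preceq4\alpha W^{1/2}SW^{1/2}+\tau\,\mathrm{Id}=2\tau S\varphi'(S)+\tau\,\mathrm{Id}\preceq3\tau\,\mathrm{Id}\preceq\frac\alpha k\mathrm{Id}.\tag{4}$$

Let $\beta(s)=\mathbb E_x\min\{1,sq_x\}$. The first inequality and (3) give $\beta(1)\ge\tau\kappa/2>\alpha$. Choose $s\in(0,1)$ with $\beta(s)=\alpha$. Since $\beta(s)\ge s\beta(1)$, we have $s\le2\alpha/(\tau\kappa)$.

We check that $sW$ is $(\alpha,k)$-spread. Since $\varphi'(\lambda)\le\lambda\varphi'(\lambda)$, we have $\operatorname{tr}(sW)\le s\tau\kappa/(2\alpha)\le1$. Next, $\|sW\|\le\tau/(2\alpha)\le1/k$. The third condition is $\beta(s)=\alpha$. Finally, replacing $W$ by $sW$ multiplies each $u_x$ by a scalar in $[0,1]$, which preserves (4). ∎

### A.6 Proof of Theorem 1.4

If $\alpha>1/5$, the error is at most $1/2=O(\varepsilon)$ and no labels are used.

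Otherwise, since $\kappa\le d$, the doubling stops at some $k\le d$. By Lemmas 4.5 and 4.2, the error is at most $35\sqrt{5\alpha}=O(\varepsilon)$ with probability $0.99$, and $n\lesssim k\varepsilon^{-2}\log(1/\varepsilon)$.

If $k>1$, the previous call returned "spread", so Lemma 4.4 gives $m\gtrsim k+k^2/R^2$. This also holds trivially for $k=1$. Thus $k\lesssim\min\{m,d,R\sqrt m\}$. Lemma 3.1 gives $\varepsilon^{-2}\log(1/\varepsilon)\lesssim m\log m$, which proves the label bound.

The computation consists of polynomially many eigendecompositions and one approximate concave maximization over a ball. ∎

### A.7 Proof of Theorem 1.6

Let $\alpha=(4000\varepsilon)^2$ and $k=k(5\alpha)$. If $k\le16$, Lemma 3.1 gives both lower bounds.

Otherwise $5\alpha<1$, and $j=\lceil k/16\rceil-1\ge k/32$ satisfies $16j<k$. No $(5\alpha,16j)$-trimming exists, so Lemma 4.5 gives an $(\alpha,j)$-spread matrix. Apply Lemmas 4.4 and 3.1.

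The upper bound is Lemma 4.2 with $\alpha=(\varepsilon/35)^2$. A single constant $C$ serves for both bounds, because $k(\cdot)$ is nonincreasing. ∎

### A.8 Proof of Proposition 7.1

Let $\theta$ attain $\Delta$. Put $J=\lfloor\Delta/(4\varepsilon)\rfloor\ge\Delta/(8\varepsilon)$ and $\rho=\log(R/\Delta)/J$. Consider the parameters $e^{-j\rho}\theta\in\Theta$ for $0\le j\le J$.

The last has all logits at most $\Delta$ in absolute value, so its hypothesis is within $\Delta/4$ of $1/2$. Hence some two consecutive hypotheses are at distance at least $3\Delta/(4J)\ge3\varepsilon$.

If $\rho\le1$, then (F2) and $\sigma'(z)\le e^{-|z|}$ bound their divergence at every point by
$$\tfrac12(e^\rho-1)^2\sup_zz^2e^{-|z|}\le\rho^2 .$$
So $m^*(\varepsilon)\ge0.32/\rho^2$ by (F3). If $\rho>1$, the same bound holds because $m^*(\varepsilon)\ge1$. This proves the first claim, and Lemma 3.2 gives the second. ∎

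## B PROOFS FOR THE RUNNING TIME LOWER BOUND

### B.1 Proof of Lemma 6.2

Start from a label cover instance of size $n$ as in (F7), with exponent $2K+1$, and set $N=n^4$. For large $n$, its value is either 1 or at most $1/(2t)$.

Introduce variables $z_{u,p,r}$ for $u\in U$, $p\in\Sigma$, $r\in[t]$, and $z_{v,p}$ for $v\in U'$, $p\in\Sigma$. The *residuals* are the forms
$$\sum_pz_{v,p}-y\quad(v\in U'),\qquad\sum_{p:\pi_e(p)=p'}\sum_rz_{u,p,r}-z_{v,p'}\quad(e=(u,v),\ p'\in\Sigma).$$

Let $Q=4t|\Sigma|^2$. To sample a form, draw an edge $(u,v)$ and independent uniform indices $r(p)\in[t]$ for $p\in\Sigma$. The *terms* are all the residuals together with the variables $z_{u,p,r(p)}$, $p\in\Sigma$. The form is $Q$ times the sum of the terms, with independent uniform signs.

Our system consists of $N$ independent forms. It uses $O(n^3)$ variables, which we pad to $N$. Its coefficients are $O(Qn)\le N$ in absolute value.

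**Value 1 gives a quiet system.** Let $\chi$ be a satisfying labeling. Let $z^{(r)}$ set every $z_{u,\chi(u),r}$ and every $z_{v,\chi(v)}$ to 1, and all other variables to 0. All residuals vanish at $(1,z^{(r)})$. A sampled form is therefore nonzero there only if $r=r(\chi(u))$.

**Small value gives a loud system.** By homogeneity it suffices to treat $y=1$. Fix $z$. We claim that, with probability at least $0.3$, some term has absolute value at least $1/Q$. This is immediate if a residual does, so suppose none does.

Then each $v\in U'$ has a label $\chi(v)$ with $z_{v,\chi(v)}\ge3/(4|\Sigma|)$. For each edge $e=(u,v)$, the double sum in the residual for $(e,\chi(v))$ is at least $1/(2|\Sigma|)$. It has at most $t|\Sigma|$ summands, so one of them is at least $1/Q$. Thus the list
$$L_u=\{p:\max_rz_{u,p,r}\ge1/Q\}$$
contains a label that projects to $\chi(v)$.

Labeling each $u$ uniformly from $L_u$ shows that $\mathbb E_e[1/|L_u|]\le1/(2t)$. By Markov's inequality, $|L_u|>t$ with probability at least $1/2$. In that case some $z_{u,p,r(p)}$ is at least $1/Q$ with probability at least $1-(1-1/t)^t>0.6$. This proves the claim.

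Given such a term, at least one of its two signs makes $|a(1,z)|\ge1$. So $\Pr_a[|a(1,z)|\ge1]\ge0.15$ for every $z$.

The sets $\{a:|a(1,z)|\ge1\}$ are unions of two halfspaces in dimension $O(n^3)$, so they have VC dimension $O(n^3)=o(N)$. By the Vapnik–Chervonenkis uniform convergence theorem, the system is loud with probability $1-o(1)$.

Composing this randomized reduction with the assumed circuits gives $\mathsf{NP}\subseteq\mathsf{BPP/poly}=\mathsf{P/poly}$. ∎

### B.2 Proof of Lemma 6.3

The optimal learner may depend on the array, so it knows a loud system $F_{i,b}$ in each row. Fix any $\theta\in\Theta$ and a small constant $\zeta\le0.01$.

An *estimate* below is an estimate of a label probability to accuracy $\zeta$. We make $O(t\log t\log N)$ estimates, and $\log N\le t$. So $O(\zeta^{-2}\log t)$ labels per estimate make all of them accurate with probability $0.999$.

**Finding an unsaturated probe.** For row $i$, draw $O(\log t)$ random forms from $F_{i,b}$. With probability $1-1/(1000t)$, one of them has $|a(y_i,z_{i,b})|\ge|y_i|$.

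For each drawn form, consider its probes with $s'=0$, ordered by $s$. *Accept* a probe if its estimate lies in $[0.4,0.6]$. An accepted probe has logit at most 1 in absolute value. Any other estimate reveals the sign of the logit. Estimate the two endpoints, and bisect if their signs differ.

Throughout $\Theta$ we have $|a(y_i,z_{i,b})|\le N^4$, so adjacent probes differ in logit by at most $1/N$. A bisection therefore accepts a probe within $O(\log N)$ steps. If $|a(y_i,z_{i,b})|\ge\zeta$, the endpoints do have opposite signs, because $\zeta N^5>R_1$.

**Reading $y_i$.** If a probe is accepted, vary $s'$ and apply Lemma D.1 to obtain $\hat y_i$. If none is accepted, then $|y_i|<\zeta$, and we set $\hat y_i=0$. Clip $\hat y_i$ to $[-R_1,R_1]$. Since $\sum_iy_i^2\le4t$,
$$\sum_i(\hat y_i-y_i)^2\lesssim\zeta^2\sum_i(1+y_i^2)\lesssim\zeta^2t .$$

**Predicting.** Use $O(t/\zeta^2)$ more labels to learn the label probability $q$ of the base point to accuracy $\zeta/\sqrt t$, with probability $0.999$.

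Main point $i$ has label probability $qe^v/(1-q+qe^v)$, where $v=y_i/\sqrt t$. This function of $(q,v)$ is Lipschitz on $[0,1]\times[-2,2]$. Substituting our approximations gives error $O(\zeta/\sqrt t)$. Passing to a nearest hypothesis at most doubles the error. Choose $\zeta$ small in terms of $B$. ∎

### B.3 Proof of Lemma 6.4

Let $\mathcal L$ and $\mathcal Q$ be arbitrary distributions on loud and on $t$-quiet systems. We first build a circuit that distinguishes them. Its polynomial size bound will not depend on the distributions.

**The real experiment.** Independently for each row $i$, draw $b_i,r_i\in[t]$ and $y_i\in\{0,1\}$ uniformly.

- Draw $F_{i,b_i}\sim\mathcal L$ and set $z_{i,b_i}=0$.
- For $b\ne b_i$, draw $F_{i,b}\sim\mathcal Q$ independently. Set $z_{i,b}=y_iz^{(r_i)}$, using fixed vectors that witness the quietness of $F_{i,b}$.

Set $\theta_0=\theta_1=\sqrt t$. Then $\|\theta\|^2\le3t+1$, so $\theta\in\Theta$. Run the learner on this instance and target.

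If a probe has several descriptions, assign it to the first in index order. The *queries in row $i$* are those to main point $i$ and to the probes assigned to that row.

Guess $y_i$ by rounding the prediction at main point $i$ to the nearer of $1/2$ and $\sigma(1/\sqrt t)$. By (F1), a wrong guess adds at least $0.01/t^2$ to the squared error. A successful run thus has at most $0.01t$ wrong guesses, so the expected number is at most $0.31t$.

At most $0.01t$ rows receive more than $t/100$ queries. Hence, for some fixed row $i$, with probability at least $0.68$ the learner guesses $y_i$ correctly and makes at most $t/100$ queries in row $i$. From now on, abort the learner if it tries to exceed this number or its time bound.

**The ideal experiment.** Change the experiment by answering 1 to every probe in row $i$. Now $y_i$ affects only the labels of main point $i$. By (F2) and the chain rule, the divergence between the runs with $y_i=0$ and $y_i=1$ is at most $(t/100)/(8t)=1/800$. By Pinsker's inequality, the guess is correct with probability at most $0.52$.

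Couple the two experiments until their answers differ. They can differ only if the ideal run does one of the following.

1. It queries a probe of $F_{i,b_i}$.
2. It queries a probe of another system in row $i$ whose form is nonzero at that system's point $(1,z^{(r_i)})$.
3. It queries any other probe in row $i$, and the real label is 0.

The ideal run is independent of $r_i$, and each form is nonzero for at most one value of $r_i$. So event 2 has probability at most $0.01$. The probes in event 3 have logit at least $\sqrt t$, so that event has probability at most $te^{-\sqrt t}\le0.01$. Therefore event 1 has probability at least $0.68-0.52-0.02=0.14$.

**A distinguisher.** Run the ideal experiment with $F_{i,b_i}$ drawn from $\mathcal Q$ instead. The systems in row $i$ are now independent and identically distributed, and the learner's view is independent of $b_i$. So event 1 has probability at most $0.01$.

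By averaging, we can fix all randomness other than $F=F_{i,b_i}$ while keeping a gap of $0.13$. This fixes the other systems, the hidden indices and the learner's coins. It also fixes a table of labels, indexed by time step and by the description of a point other than a probe of row $i$. The distribution of this table does not depend on $F$.

The indicator of event 1 is then computed from $F$ by a circuit $\mathcal C$ of size $\mathrm{poly}(N)$, and
$$\mathbb E_{F\sim\mathcal L}\,\mathcal C(F)-\mathbb E_{F\sim\mathcal Q}\,\mathcal C(F)\ge0.13 .$$

**One circuit for all systems.** Consider the following finite zero-sum game. One player picks a circuit $\mathcal C$ of this size, and the other picks a loud $F$ and a quiet $F'$. The payoff is $\mathcal C(F)-\mathcal C(F')$.

By the minimax theorem, some distribution on circuits has expected payoff at least $0.13$ against every pair. There are only $2^{\mathrm{poly}(N)}$ systems. So by Hoeffding's inequality, some $\mathrm{poly}(N)$ sampled circuits approximate $\mathbb E\,\mathcal C(F)$ to within $0.01$ for every $F$. Thresholding their average separates the two classes. ∎

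### B.4 Proof of Theorem 1.5

We may assume that $A$ is an integer and $c\le1$. Choose $K$ with $2Kc>A+3$. Run the supposed learner on valid arrays with $\varepsilon=1/(100A\sqrt t)$.

Its error is at most $0.01/\sqrt t$ with probability $0.7$. By Lemma 6.3, it uses $O(t^{2-c}\log^{A+3}N)=o(t^2)$ labels. Lemmas 6.4 and 6.2 then give $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

## C PROOF OF EXAMPLE 1.3

All points have norm at most $R$, so Assumption 1.2 holds with $R_1=1$ and $R_2=R$.

**Active learning.** Let $\zeta\le0.01$ be a small constant and put $\xi=\zeta L/\sqrt k$. For each $i$, apply Lemma D.1 with $u=\theta_0$ and $y=L\theta_i$. The resulting approximations satisfy
$$\sum_{i=1}^k(\hat\theta_i-\theta_i)^2\lesssim\xi^2(k/L^2+1)\le2\zeta^2 .$$
This takes $O(k\log M)$ probability estimates, each using $O(\xi^{-2}\log M)$ labels. Since $k^2/L^2\le4M$, the total is $O(\zeta^{-2}M\log^2M)$.

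Another $O(M/\zeta^2)$ labels at $e_0$ determine $\theta_0$ to within $\zeta/\sqrt M$. With probability $0.99$ all estimates are accurate. The mean squared error of the logits is then at most
$$2(\hat\theta_0-\theta_0)^2+\frac2M\sum_{i=1}^k(\hat\theta_i-\theta_i)^2\lesssim\frac{\zeta^2}M .$$
Pass to a nearest hypothesis, and choose $\zeta$ small in terms of $A$.

**Passive learning.** Take $W=\frac1k\sum_{i=1}^ke_ie_i^\top$. At the $i$th point in the support of $\mathcal D$ we have $u_x=e_i/\sqrt M$. So $W$ is $(1/M,k)$-spread, and Lemma 4.4 gives $n^*(\varepsilon)\gtrsim Mk$. ∎

## D COMPLEMENTARY LEMMAS AND DEFINITIONS

**Lemma D.1.** *Let $|u|\le1$, $|y|\le2^J$ and $\xi\le0.01$. Given $\sigma(u)$ and $\sigma(u+2^{-j}y)$ for $0\le j\le J$, each to accuracy $\xi$, one can compute $\hat y$ with $|\hat y-y|\lesssim\xi(1+|y|)$.*

*Proof.* Take the least $j$ whose estimate lies in $[0.1,0.9]$. Every $j$ with $2^{-j}|y|\le1$ has this property, because $\sigma(2)+0.01<0.9$. So the least one exists and satisfies $2^j\le\max\{1,2|y|\}$.

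The inverse sigmoid is Lipschitz on $[0.09,0.91]$. We therefore recover $u$ and $u+2^{-j}y$ to within $O(\xi)$. Subtract, and multiply by $2^j$. ∎

We also use the following standard or published facts.

**(F1)** The function $\sigma$ is $\frac14$-Lipschitz, and $\log\sigma$ is concave and 1-Lipschitz. For $0<z\le1$, we have $\sigma(z)-\frac12>z/5$.

**(F2)** By Taylor's theorem, the KL divergence between labels with logits $z$ and $z'$ is at most $\frac12(z-z')^2\max\sigma'\le(z-z')^2/8$. The maximum is over the interval between $z$ and $z'$.

**(F3)** Suppose two hypotheses are more than $2\varepsilon$ apart and have divergence at most $\omega$ at every point. Then $m^*(\varepsilon)\ge0.32/\omega$. Indeed, the two transcripts must have total variation distance at least $0.4$, and Pinsker's inequality and the chain rule apply.

**(F4)** *Donsker–Varadhan inequality.* We have $\mathbb E\,F(g,T)\le I(g;T)+\log\mathbb E\,e^{F(g',T)}$, where $g'$ is a copy of $g$ independent of $T$.

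**(F5)** *Brascamp and Lieb (1976).* A distribution whose density is $e^{-\|g\|^2/2}$ times a log-concave function has covariance at most $\mathrm{Id}$.

**(F6)** *Györfi et al. (2002, Theorem 11.2).* Let $\mathcal F$ be a class of functions bounded by 1 in absolute value. Suppose that on any $2n$ points it has an empirical $L_2$ cover of radius $\sqrt2\eta/24$ and size at most $\Gamma$. Let $\|\cdot\|_n$ be the empirical norm of $n$ independent draws from $\mathcal D$. Then
$$\Pr\big[\exists f\in\mathcal F:\ \|f\|_{\mathcal D}>2\|f\|_n+\eta\big]\le3\Gamma e^{-n\eta^2/288}.$$

**(F7)** *Dinur and Steurer (2014, Corollary 1.4 of the arXiv version).* A label cover instance consists of a bipartite graph on $U\cup U'$, a distribution on its edges, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. Its value is the maximum over labelings $\chi$ of $\Pr_{e=(u,v)}[\pi_e(\chi(u))=\chi(v)]$. For every constant exponent $c>0$, it is NP-hard to decide whether an instance of size $n$ with $|\Sigma|\le n$ has value 1 or value at most $(\log n)^{-c}$.
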